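\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence Rates of AEGD from the Midpoint of a Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Liu and Tian for AEGD (adaptive gradient descent with energy), with the original constants and over the full range of step sizes. The convex and the strongly convex rates follow from one inequality, obtained by testing convexity half a step away from the minimizer. No Hessian, spectral bound or co-coercivity inequality is needed. Under the Polyak--{\L}ojasiewicz condition, one chain of inequalities gives both the rate and the length of the trajectory. We also prove the Polyak--{\L}ojasiewicz and convex rates for the element-wise AEGD, closing a gap in the original proof of the latter. A two-dimensional example shows that the strongly convex estimate stated for that variant is false.
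\end{abstract}

\section{Introduction}
Many training problems take the form
\[
\min_{\theta\in\mathbb R^n} f(\theta),
\]
with $f$ differentiable and bounded below. Gradient descent (GD) is stable for such problems only when its step size is small. Liu and Tian \cite{LT} introduced AEGD, in which the step size is governed by an auxiliary energy $r_k$ that never increases, whatever the base step size. Their main theorem \cite[Theorem 3.3]{LT} bounds the average squared gradient in terms of $r_k$. It also gives energy-dependent rates for Polyak--{\L}ojasiewicz (PL), convex, and strongly convex objectives.

Their proof runs a separate argument for each assertion. The sharpest break is between the last two cases. For an $L$-smooth objective, the usual convex argument works for steps up to $1/L$, whereas the $\alpha$-strongly convex rate is claimed for steps up to $2/(\alpha+L)$. The larger range is reached with a second tool: the spectrum of an averaged Hessian in \cite{LT}, or co-coercivity of the gradient in \cite{Ne04}. This leads us to ask:

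\smallskip
{\sl Can the convex argument itself cover the whole range, so that the second tool can be dropped?}
\smallskip

It can. The decrease of the squared distance to the minimizer equals $2t\,\nabla f(\theta_j)\cdot(m-\theta^*)$, where $t$ is the step size and $m$ is the midpoint of the step. We apply the definition of convexity directly to the vector $m-\theta^*$, in place of the customary $\theta_j-\theta^*$.

\subsection{Main Contributions}
We prove all of \cite[Theorem 3.3]{LT} from the update rule and the inequalities that express the hypotheses on $f$. The savings are as follows.
\begin{itemize}
\item One midpoint inequality, \eqref{mid}, serves both the convex and the strongly convex case. It replaces the second-order argument entirely. It also widens the step range in the convex case from $1/L$ to $8/(5L)$.
\item The PL rate is read off from the estimate for the length of a step, so it needs no recursion of its own.
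\item The gradient estimate is the inequality $\prod(1+a_j)\ge\sum a_j$ for $a_j\ge0$.
\end{itemize}
In addition, we decide each assertion of the element-wise counterpart \cite[Theorem 3.9]{LT}. We prove its gradient estimate and its parts (i) and (ii), and we disprove its part (iii). The proof of the main theorem does not depend on this material.

\subsection{Further Related Work}
AEGD grew out of the energy quadratization of gradient flows \cite{Y16}. It has since been extended to preconditioned directions \cite{LNTY} and to more general energies \cite{FL}. As in \cite{LT}, we regard it as GD with a variable step size, and we use the same lower bound for that step size.

The linear rate under the PL condition is due to Polyak \cite{Po63}. Bounding the length of a trajectory by the decrease of a concave function of $f$ is {\L}ojasiewicz's idea; see \cite{AMA} for descent methods and \cite{OS,GBR} for GD under the PL condition. Our length estimate is this known one, which \cite{LT} also uses. We only observe that it already contains the required rate.

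Standard proofs for convex objectives can be found in \cite{Ne04,GG,Ch}. The first-order proof of contraction for steps up to $2/(\alpha+L)$ has three stages \cite[Theorems 2.1.5, 2.1.12, 2.1.15]{Ne04}: establish co-coercivity, apply it to $f-\frac\alpha2\|\cdot\|^2$, and expand the step. Two ingredients of our argument have precedents there and nearby. Comparing an upper and a lower model of $f$ at an auxiliary point underlies \cite[Theorem 2.1.5]{Ne04}. The parallelogram identity is used in \cite{WW} to pass from Taylor bounds to a Lipschitz bound on the gradient. What we add is the choice of auxiliary point that yields both rates with no intermediate theorem. We do not know an earlier source for it.

Tight analyses of GD \cite{THG,TV}, and the search for simple certificates in \cite{TUGDT}, take co-coercivity or interpolation inequalities as their starting point. They give better constants than those needed here, and we claim no new rate for GD. In the element-wise convex case we use a diagonal version of the two-gradient decrease estimate of \cite{TV}, together with the classical recursion for the reciprocal of the optimality gap \cite{Ne04}.

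\subsection{Organization}
Section 2 recalls the two forms of AEGD. Section 3 states the results and compares the arguments, and Section 4 concludes. The convergence rates are proved in Appendix A.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $u\cdot v$ for the inner product, $[n]=\{1,\dots,n\}$, and $\partial_i=\partial/\partial\theta_i$. When $f$ has a minimizer $\theta^*$, the optimality gap is
\[
w(\theta):=f(\theta)-f(\theta^*).
\]
For PL or convex $f$, every local minimizer is global, so $w\ge0$. Theorem numbers and comments concerning \cite{LT} refer to the arXiv version listed in the references.

\section{AEGD and Algorithm}
Let $f$ be differentiable, choose $c$ with $f+c>0$, and put $g=\sqrt{f+c}$. Given $\theta_0$ and a base step size $\eta>0$, the global AEGD starts from $r_0=g(\theta_0)$ and iterates
\begin{equation}\label{aegd}
r_{k+1}=\frac{r_k}{1+2\eta\|\nabla g(\theta_k)\|^2},\qquad
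\theta_{k+1}=\theta_k-2\eta r_{k+1}\nabla g(\theta_k).
\end{equation}
The element-wise AEGD keeps one energy for each $i\in[n]$, starting from $r_{0,i}=g(\theta_0)$:
\begin{equation}\label{eaegd}
r_{k+1,i}=\frac{r_{k,i}}{1+2\eta(\partial_i g(\theta_k))^2},\qquad
\theta_{k+1,i}=\theta_{k,i}-2\eta r_{k+1,i}\,\partial_i g(\theta_k).
\end{equation}
In both schemes the energies are positive and non-increasing.

\section{Theoretical Results}
We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. This is weaker than the condition $\|\nabla^2f\|\le L$ used in \cite{LT}. Integration along a segment gives
\begin{equation}\label{upper}
f(v)\le f(u)+\nabla f(u)\cdot(v-u)+\frac L2\|v-u\|^2\qquad\text{for all }u,v.
\end{equation}
We call $f$ convex ($\alpha=0$) or $\alpha$-strongly convex ($\alpha>0$) if
\begin{equation}\label{lower}
f(v)\ge f(u)+\nabla f(u)\cdot(v-u)+\frac\alpha2\|v-u\|^2\qquad\text{for all }u,v.
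\end{equation}
Finally, $f$ is PL with constant $\mu>0$ if
\begin{equation}\label{PL}
\|\nabla f(u)\|^2\ge2\mu\,w(u)\qquad\text{for all }u.
\end{equation}

\subsection{Unconditional energy stability}
For completeness we include \cite[Theorem 3.1]{LT}. It is not used later.

\begin{theorem}[Energy stability]\label{stab}
For every $\eta>0$, the iterates of \eqref{aegd} satisfy
\begin{equation}\label{energy}
r_k^2=r_{k+1}^2+\eta^{-1}\|\theta_{k+1}-\theta_k\|^2+(r_k-r_{k+1})^2.
\end{equation}
The energy decreases to a limit $r^*$, strictly at each step with $\nabla g(\theta_k)\ne0$, and
\[
\sum_{k=0}^\infty\|\theta_{k+1}-\theta_k\|^2\le\eta\big(r_0^2-(r^*)^2\big).
\]
In particular, $\|\theta_{k+1}-\theta_k\|\to0$. For \eqref{eaegd}, the same holds in each coordinate.
\end{theorem}

\begin{proof}
Square $r_k=r_{k+1}+2\eta r_{k+1}\|\nabla g(\theta_k)\|^2$. The three resulting terms are those of \eqref{energy}, in order. Now sum over $k$. For \eqref{eaegd}, do the same with $r_{k,i}$ and $\partial_ig$.
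\end{proof}

\subsection{Convergence and convergence rates}
Since $\nabla f=2g\nabla g$, scheme \eqref{aegd} is GD with a variable step size:
\begin{equation}\label{gd}
\theta_{j+1}=\theta_j-\eta_j\nabla f(\theta_j),\qquad \eta_j:=\frac{\eta\,r_{j+1}}{g(\theta_j)}>0.
\end{equation}
The following is the main theorem of \cite{LT}, with a weaker step restriction in (ii).

\begin{theorem}[Convergence rates]\label{main}
For every $\eta>0$ and $k\ge1$, the iterates of \eqref{aegd} satisfy
\begin{equation}\label{grad}
\frac1k\sum_{j=0}^{k-1}\|\nabla g(\theta_j)\|^2\le\frac{\sqrt{f(\theta_0)+c}}{2\eta k r_k}.
\end{equation}
Assume further that $f$ is $L$-smooth and has a minimizer $\theta^*$. Fix $0\le k_0<k$ and set
\[
N:=k-k_0,\qquad \sigma:=\frac{\eta\,r_k}{\sqrt{f(\theta_{k_0})+c}}.
\]
{\rm(i)} If $f$ is PL and $\eta_j\le1/L$ for $k_0\le j<k$, then
\[
w(\theta_k)\le e^{-\mu\sigma N}w(\theta_{k_0}),\qquad
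\sum_{j=k_0}^{k-1}\|\theta_{j+1}-\theta_j\|\le\frac4{\sqrt{2\mu}}\sqrt{w(\theta_{k_0})}.
\]
If the step restriction holds for all $j\ge k_0$, then the second bound holds for the infinite series, and $\{\theta_j\}$ converges.

\smallskip\noindent
{\rm(ii)} If $f$ is convex and $\eta_j\le8/(5L)$ for $k_0\le j<k$ (in particular, if $\eta_j\le1/L$), then
\[
w(\theta_k)\le\frac{\|\theta_{k_0}-\theta^*\|^2}{2\sigma N}.
\]
{\rm(iii)} If $f$ is $\alpha$-strongly convex and $\eta_j\le2/(\alpha+L)$ for $k_0\le j<k$, then
\[
\|\theta_k-\theta^*\|\le e^{-\alpha\sigma N}\|\theta_{k_0}-\theta^*\|.
\]
\end{theorem}

Appendix \ref{pfmain} contains the complete proof.

\begin{remark}
The constants $c_0,c_1,c_2$ of \cite[Theorem 3.3]{LT} satisfy $c_0r_k=\mu\sigma$, $c_1/r_k=1/\sigma$ and $c_2r_k=\alpha\sigma$. The bounds above are therefore identical to the ones stated there. For the infinite series in (i), \cite{LT} also uses the step restriction at every $j\ge k_0$.
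\end{remark}

\begin{remark}
To see why the test point matters, let $\theta^*=0$ and consider a step $y=x-t\nabla f(x)$. The usual argument applies \eqref{lower} with $(u,v)=(x,0)$ and arrives at
\[
\|y\|^2\le(1-\alpha t)\|x\|^2-2t\,w(y)+(Lt-1)\|x-y\|^2.
\]
The last term has the wrong sign once $t>1/L$. We take $v=(x-y)/2$ instead. The condition that then appears, in \eqref{sc}, is $2/t-L\ge\alpha$, which is exactly the hypothesis of (iii). The resulting factor per step is $\sqrt{(1-\alpha t)/(1+\alpha t)}$. This is larger than the sharp factor $1-\alpha t$, but at most the factor $e^{-\alpha t}$ that the theorem requires.
\end{remark}

\subsection{Convergence results for the element-wise AEGD}
Scheme \eqref{eaegd} is GD with a diagonal step:
\[
\theta_{j+1}=\theta_j-D_j\nabla f(\theta_j),\qquad
D_j:=\operatorname{diag}(\eta_{1j},\dots,\eta_{nj}),\qquad
\eta_{ij}:=\frac{\eta\,r_{j+1,i}}{g(\theta_j)}.
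\]

\begin{theorem}[Element-wise convergence rates]\label{elem}
For every $\eta>0$, $k\ge1$ and $i\in[n]$, the iterates of \eqref{eaegd} satisfy
\[
\min_{j<k}(\partial_ig(\theta_j))^2\le\frac1k\sum_{j=0}^{k-1}(\partial_ig(\theta_j))^2\le\frac{\sqrt{f(\theta_0)+c}}{2\eta kr_{k,i}}.
\]
Assume further that $f$ is $L$-smooth and has a minimizer $\theta^*$. Fix $0\le k_0<k$, suppose that $\eta_{ij}\le1/L$ for $i\in[n]$ and $k_0\le j<k$, and set
\[
N:=k-k_0,\qquad
\bar\sigma:=\frac{\eta\min_ir_{k,i}}{\sqrt{f(\theta_{k_0})+c}},\qquad
R:=\max_{k_0\le j<k}\|\theta_j-\theta^*\|.
\]
{\rm(i)} If $f$ is PL, then $w(\theta_k)\le e^{-\mu\bar\sigma N}w(\theta_{k_0})$.

\smallskip\noindent
{\rm(ii)} If $f$ is convex, then $w(\theta_k)\le R^2/\big(\bar\sigma(N+1)\big)$.
\end{theorem}

This is proved in Appendix \ref{pfelem}.

\begin{remark}
Part (ii) is stated in \cite{LT} with $N$ in place of $N+1$. The last step of the proof there bounds $\sum_i\max_j(\theta_{j,i}-\theta_i^*)^2$ by $\max_j\sum_i(\theta_{j,i}-\theta_i^*)^2$, and in general only the reverse inequality holds. Our proof avoids this exchange.
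\end{remark}

For $\alpha$-strongly convex $f$ and $\eta_{ij}\le2/(\alpha+L)$, \cite[Theorem 3.9(iii)]{LT} asserts that
\begin{equation}\label{false}
\|\theta_k-\theta^*\|\le e^{-\alpha\bar\sigma N}\|\theta_{k_0}-\theta^*\|.
\end{equation}
The argument given treats $D_j$ as if it commuted with the Hessian, and the assertion fails.

\begin{proposition}
Under these hypotheses, a step of \eqref{eaegd} can increase the distance to the minimizer.
\end{proposition}

\begin{proof}
Take $f(u,v)=(2u+v)^2+\frac12(u+v)^2$, with $c=1$, $\eta=1/5$ and $\theta_0=(1,-1)$. The minimizer is $0$. The Hessian $\left(\begin{smallmatrix}9&5\\5&3\end{smallmatrix}\right)$ has eigenvalues $\alpha=6-\sqrt{34}>0$ and $L=6+\sqrt{34}$, so $2/(\alpha+L)=1/6$. From $g(\theta_0)=\sqrt2$ and $\nabla f(\theta_0)=(4,2)$ we obtain $D_0=\operatorname{diag}(1/9,1/6)$. The step restriction thus holds with $k_0=0$ and $k=1$. But $\theta_1=(5/9,-4/3)$, and $\|\theta_1\|=13/9>\sqrt2=\|\theta_0\|$.
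\end{proof}

\begin{remark}
Estimate \eqref{false} becomes true when its right side is multiplied by $\sqrt{L/\alpha}$. This follows from a published result, which we use nowhere else. By \cite[Theorem 2.1]{UV}, which builds on \cite{THG}, if $f$ is $\alpha$-strongly convex and $L$-smooth, $D$ is symmetric with eigenvalues in $[a,b]\subset(0,\infty)$, and $\alpha a+Lb\le2$, then
\[
w(x-D\nabla f(x))\le(1-\alpha a)^2w(x).
\]
The first paragraph of Appendix \ref{pfelem} shows that each $D_j$ qualifies with $a=\bar\sigma$ and $b=2/(\alpha+L)$. Iterate, and use $\frac\alpha2\|x-\theta^*\|^2\le w(x)\le\frac L2\|x-\theta^*\|^2$.
\end{remark}

\section{Conclusions}
The convergence theorem for the global AEGD rests on a product formula for the energy and two one-step estimates. One controls the square root of the optimality gap and settles the PL case. The other controls the squared distance to the minimizer and settles both convex cases over their full step ranges. For the element-wise AEGD, the rates in function value persist, but the Euclidean distance need not contract. The lower bounds on the energy and the stochastic results of \cite{LT} are separate statements, which we have not treated.

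\appendix
\section{Technical Proofs}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}
Estimate \eqref{grad} follows from
\begin{equation}\label{prod}
\frac{r_0}{r_k}=\prod_{j=0}^{k-1}\big(1+2\eta\|\nabla g(\theta_j)\|^2\big)\ge2\eta\sum_{j=0}^{k-1}\|\nabla g(\theta_j)\|^2.
\end{equation}
For the rates, translate so that $\theta^*=0$. Given $k_0\le j<k$, write step \eqref{gd} as $y=x-tp$, where $x=\theta_j$, $t=\eta_j$ and $p=\nabla f(x)$. By \eqref{upper},
\begin{equation}\label{desc}
w(x)\ge w(x-sp)+\Big(\frac1s-\frac L2\Big)\|sp\|^2\qquad(s>0).
\end{equation}
In all three cases $t\le2/L$, so $w(\theta_{k_0})\ge\dots\ge w(\theta_k)$. Hence $g(\theta_j)\le g(\theta_{k_0})$. Since also $r_{j+1}\ge r_k$, we have $t\ge\sigma$.

\medskip\noindent
(i) Taking $s=t\le1/L$ in \eqref{desc} gives $w(x)-w(y)\ge\frac12\|p\|\,\|x-y\|$. Moreover $\|x-y\|\ge\sigma\|p\|$, and $\|p\|\ge\sqrt{2\mu w(x)}$ by \eqref{PL}. If $w(x)>0$, it follows that
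\begin{equation}\label{chain}
\sqrt{w(x)}-\sqrt{w(y)}\ \ge\ \frac{w(x)-w(y)}{2\sqrt{w(x)}}\ \ge\ \frac{\sqrt{2\mu}}4\|x-y\|\ \ge\ \frac{\mu\sigma}2\sqrt{w(x)}.
\end{equation}
If $w(x)=0$, then $p=0$ and $y=x$, so the first, third and fourth terms all vanish. Comparing the first term with the fourth gives $\sqrt{w(y)}\le e^{-\mu\sigma/2}\sqrt{w(x)}$, and hence the rate. Comparing it with the third and summing over $j$ gives the length bound. That bound does not depend on $k$, and a sequence of finite length converges.

\medskip\noindent
\emph{The midpoint inequality.} Now let \eqref{lower} hold with $\alpha\ge0$. Write
\[
x=m+h,\qquad y=m-h,\qquad h=\tfrac12tp.
\]
Apply \eqref{lower} with $(u,v)=(x,h)$, noting that $x-h=m$, and then \eqref{upper} with $(u,v)=(0,h)$:
\begin{equation}\label{mid}
\frac{\|x\|^2-\|y\|^2}{2t}=p\cdot m
\ \ge\ w(x)+\frac\alpha2\|m\|^2-w(h)
\ \ge\ w(x)+\frac\alpha2\|m\|^2-\frac L2\|h\|^2.
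\end{equation}
It remains to bound $w(x)$ by \eqref{desc}, using the full step for (ii) and the half step for (iii).

\medskip\noindent
(ii) Taking $s=t\le8/(5L)$ gives $w(x)\ge w(y)+\frac L2\|h\|^2$. So \eqref{mid} yields
\[
\|x\|^2-\|y\|^2\ge2t\,w(y)\ge2\sigma\,w(\theta_k).
\]
Summing over the $N$ steps gives $\|\theta_{k_0}\|^2\ge2\sigma N\,w(\theta_k)$.

\medskip\noindent
(iii) Taking $s=t/2$ gives $w(x)\ge w(m)+(\frac2t-\frac L2)\|h\|^2$, and $w(m)\ge\frac\alpha2\|m\|^2$ by \eqref{lower}. Since $\frac2t-L\ge\alpha$, inequality \eqref{mid} and the parallelogram identity yield
\begin{equation}\label{sc}
\frac{\|x\|^2-\|y\|^2}{2t}\ \ge\ \alpha\|m\|^2+\Big(\frac2t-L\Big)\|h\|^2\ \ge\ \frac\alpha2\big(\|x\|^2+\|y\|^2\big).
\end{equation}
Thus $\|y\|^2\le\frac{1-\alpha t}{1+\alpha t}\|x\|^2\le e^{-2\alpha t}\|x\|^2$, where the last step is a rearrangement of $\tanh(\alpha t)\le\alpha t$. As $t\ge\sigma$, applying this $N$ times proves (iii). \qed

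\subsection{Proof of Theorem \ref{elem}}\label{pfelem}
The gradient estimate is \eqref{prod} with $r_{k,i}$ and $\partial_ig$ in place of $r_k$ and $\nabla g$. For $k_0\le j<k$, write the step as $y=x-Dp$, where $x=\theta_j$, $D=D_j$ and $p=\nabla f(x)$. By \eqref{upper},
\begin{equation}\label{edesc}
w(x)-w(y)\ge\sum_{i=1}^n\eta_{ij}\Big(1-\frac{L\eta_{ij}}2\Big)p_i^2.
\end{equation}
As long as all $\eta_{ij}\le2/L$, the values $w_j:=w(\theta_j)$ are therefore non-increasing for $k_0\le j\le k$. As before, this implies $\eta_{ij}\ge\bar\sigma$.

\medskip\noindent
(i) By \eqref{edesc} and \eqref{PL}, $w(y)\le w(x)-\frac{\bar\sigma}2\|p\|^2\le e^{-\mu\bar\sigma}w(x)$. Apply this $N$ times.

\medskip\noindent
(ii) Let $q=\nabla f(y)$ and $z=y+Dq=x-D(p-q)$. Apply \eqref{lower} to $(y,z)$ and \eqref{upper} to $(x,z)$. Since $L\eta_{ij}\le1$,
\[
w(y)+q\cdot Dq\ \le\ w(z)\ \le\ w(x)-p\cdot D(p-q)+\tfrac12(p-q)\cdot D(p-q).
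\]
Rearranging,
\begin{equation}\label{two}
w(x)-w(y)\ge\tfrac12\big(p\cdot Dp+q\cdot Dq\big)\ge\bar\sigma\|p\|\,\|q\|.
\end{equation}
We may assume $w_k>0$. Then $w_j>0$ for $k_0\le j\le k$, and $R>0$. Convexity gives $w_j\le R\|\nabla f(\theta_j)\|$ for $k_0\le j<k$. Dividing \eqref{two} by $w_jw_{j+1}$, we obtain
\[
\frac1{w_{j+1}}-\frac1{w_j}\ge\frac{\bar\sigma}{R^2}\qquad(k_0\le j\le k-2).
\]
Also $w_{k_0}\le LR^2/2\le R^2/(2\bar\sigma)$, by \eqref{upper} and $\bar\sigma\le1/L$. Adding the $N-1$ increments to $1/w_{k_0}$ gives
\[
\frac1{w_k}\ge\frac1{w_{k-1}}\ge\frac{(N+1)\bar\sigma}{R^2},
\]
which is (ii). \qed

\end{document}
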